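# Short Proofs of Convergence Bounds for Hypervolume-Based Archiving

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bringmann and Friedrich proved that for $\lambda<\mu$ and at least two objectives, every non-decreasing $(\mu+\lambda)$-archiving algorithm can be trapped below the maximum hypervolume, by a factor arbitrarily close to $1+0.1338\,(1/\lambda-1/\mu)$. We give a short, self-contained proof with the larger constant $1/7$. It uses a staircase whose hypervolume is linear in freely chosen weights, so that the trap rests on the inequality $\lambda t<\lambda$ for $t<1$. Other weights give any factor below $1+1/(14\lambda)$.**

**We also give direct proofs of three other bounds of that paper: the approximation guarantee of increasing algorithms, their competitive ratio of at least $\mu$ for two or more objectives, and the constant competitive ratio of an efficient randomized algorithm. The last proof adapts an argument of Buchbinder, Feldman, and Schwartz to estimated hypervolumes.**

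***Index Terms*—Multiobjective optimization, Archiving, Hypervolume indicator, Local optima, Competitive analysis.**

## I. Introduction

A multi-objective evolutionary algorithm can store only a limited number of solutions. In each generation a $(\mu+\lambda)$-*archiving algorithm* picks $\mu$ survivors among $\mu$ parents and $\lambda$ offspring. When quality is measured by hypervolume, two classes of such algorithms are natural:

- A *non-decreasing* algorithm never loses hypervolume.
- An *increasing* algorithm is non-decreasing and gains hypervolume whenever it can.

Bringmann and Friedrich [3], [4] studied both classes under best-case offspring (*effectiveness*) and worst-case offspring (*competitiveness*). Our main aim is a simpler proof of their ineffectiveness theorem in its full quantitative form [4, Thm. V.7]. We also reprove their Theorems V.8, VI.3, and VI.6. No lemma of [4] is used, and the only outside result we need is Hoeffding's inequality, for a runtime bound.

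Sections I-A and I-B describe the results and their relation to earlier work. Section II fixes notation, and Sections III and IV contain the proofs.

### A. Results on effectiveness

Zitzler, Thiele, and Bader [9] showed that non-decreasing $(\mu+1)$-archiving algorithms are ineffective for $\mu>1$, and asked about $1<\lambda<\mu$. The answer in [3], [4] is that for $\lambda<\mu$ and at least two objectives, no non-decreasing algorithm has approximation ratio below $1+0.1338\,(1/\lambda-1/\mu)$. We know of no other proof of this bound.

That proof places $2\mu+1$ points alternately on two hyperbolas, with a spacing parameter $\alpha$ and a scaling parameter $\gamma$. It computes three areas as polynomials in $\gamma$, solves a quadratic inequality, estimates the resulting radical, and optimizes at $\alpha=1+\sqrt6$.

We keep the alternating layout, and the observation that every competing population omits two neighboring points. The change is to prescribe the *column widths* of the staircase while its rows stay fixed. The private areas of the points then become free weights, and the area shared only by two neighbors is half a weight. All the algebra above disappears, and the constant improves to $1/7>0.1428$ (Theorem III.1).

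Ulrich and Thiele [8] obtained the lower bound $1+1/(2\lambda)$ for a more general indicator, defined by a reference *set* (see [4, Sec. I-A]). This does not imply a bound for a single reference point. A second choice of our weights gives $1+1/(14\lambda)$ for a single reference point and all $\lambda<\mu$ (Theorem III.2).

On the positive side, increasing algorithms are $(2-\lambda/\mu+\varepsilon)$-approximate for $\lambda\leqslant\mu$ [4, Thm. V.8]. This refines [8], and bounds of this kind go back to Nemhauser, Wolsey, and Fisher [7]. Theorem III.3 replaces the two counting lemmas behind the proof in [4] by one random exchange.

### B. Results on competitiveness

With at least two objectives, no increasing algorithm has competitive ratio below $\mu$ [4, Thm. VI.3]. Theorem IV.1 follows the idea of [4], dragging one point along a curve, but uses an exact hyperbola and only two parameters.

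In contrast, a randomized polynomial-time threshold algorithm is $(4+2/\mu+\varepsilon)$-competitive, with failure probability $\delta$ per round [4, Thm. VI.6]. For exact function values, Buchbinder, Feldman, and Schwartz [5, Sec. 4.1] gave a short proof of ratio $4$ for the same threshold rule and any non-negative monotone submodular function. Ausiello et al. [1] studied a related rule for coverage.

Theorem IV.2 gives ratio $4+\varepsilon$ for the randomized algorithm. Its exchange estimate and charging idea are those of [5], and for exact values we claim no substantial simplification over that paper. Our part is to confine the sampling errors to a single round and to merge the charging into one sum.

## II. Preliminaries

### A. Hypervolume indicator

A *$k$-population* is a multiset of at most $k$ points of $\mathbb R^d$ with positive coordinates. The reference point is the origin. We set

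$$\mathrm{box}(p):=\prod_{j=1}^d(0,p_j],\qquad D(P):=\bigcup_{p\in P}\mathrm{box}(p),\qquad \mathrm{HYP}(P):=\mathrm{VOL}(D(P)),$$

and say that $P$ *covers* the elements of $D(P)$. We write $P+q$ and $P-p$ for inserting and deleting one member. The supremum of $\mathrm{HYP}$ over the $\mu$-populations in a set $Y$ is $\mathrm{maxHYP}_\mu(Y)$.

To *pad* a population is to fill it up to exactly $\mu$ members with dummies that cover nothing. Our lower bounds are constructed for $d=2$. Appending coordinates equal to $1$ transfers them to every $d\geqslant2$.

### B. Archiving algorithms

The following notions are those of [4].

**Definition II.1.** *A $(\mu+\lambda)$-archiving algorithm $\mathcal A$ maps a $\mu$-population $P$ and a $\lambda$-population $Q$ to a $\mu$-population $\mathcal A(P,Q)\subseteq P\cup Q$. It is* non-decreasing *if always $\mathrm{HYP}(\mathcal A(P,Q))\geqslant\mathrm{HYP}(P)$. It is* increasing *if, in addition, this inequality is strict whenever $\mathrm{maxHYP}_\mu(P\cup Q)>\mathrm{HYP}(P)$.*

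An initial $\mu$-population $P^0$ and offspring $Q^1,\dots,Q^N$ determine the populations $P^i:=\mathcal A(P^{i-1},Q^i)$.

**Definition II.2.** *Let $\alpha\geqslant1$. The algorithm is* $\alpha$-approximate *if, for every objective space $\mathcal Y$ with $\mathrm{maxHYP}_\mu(\mathcal Y)<\infty$ and every $P^0\subseteq\mathcal Y$, some finite sequence of offspring from $\mathcal Y$ gives*

$$\alpha\,\mathrm{HYP}(P^N)\geqslant\mathrm{maxHYP}_\mu(\mathcal Y).$$

*It is* effective *if this holds with $\alpha=1$ for all finite $\mathcal Y$. It is* $\alpha$-competitive *if all $P^0,Q^1,\dots,Q^N$ satisfy*

$$\alpha\,\mathrm{HYP}(P^N)\geqslant\mathrm{maxHYP}_\mu(P^0\cup Q^1\cup\dots\cup Q^N).$$

## III. Effectiveness

### A. The main theorem

**Theorem III.1.** *Let $d\geqslant2$ and $1\leqslant\lambda<\mu$. No non-decreasing $(\mu+\lambda)$-archiving algorithm is $\alpha$-approximate for any*

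$$\alpha<1+\frac17\Big(\frac1\lambda-\frac1\mu\Big).$$

*This holds already on objective spaces of $2\mu+1$ points, so no such algorithm is effective.*

This contains Theorems V.2, V.5, and V.7 of [4]. The last of these is vacuous for $\lambda\geqslant\mu$.

In the construction, the algorithm starts with the even points of a staircase. Each odd point is worth almost one unit more than an even point, but any change of the population costs at least $\lambda$ units. So $\lambda$ new points cannot pay for a change, while $\mu$ new points can.

*Proof.* Let $n:=2\mu+1$. For positive weights $w_1,\dots,w_n$, let $\mathcal Y$ consist of the points $p_k=(x_k,y_k)$, $1\leqslant k\leqslant n$, where

$$x_k:=\sum_{i=1}^k2^iw_i,\qquad y_k:=\sum_{j=k}^n2^{-j},$$

and $x_0=y_{n+1}=0$. We identify a population with its set $S$ of indices and write $w(S):=\sum_{k\in S}w_k$.

The region $D(\mathcal Y)$ splits into the cells $C_{ij}:=(x_{i-1},x_i]\times(y_{j+1},y_j]$ with $i\leqslant j$. The cell $C_{ij}$ has area $2^{i-j}w_i$, and $S$ covers it exactly if $S$ meets $\{i,\dots,j\}$. Hence the initial population $P:=\{2,4,\dots,2\mu\}$ covers all cells with $i<j$. For every $S$ we therefore have

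$$\mathrm{HYP}(S)-\mathrm{HYP}(P)=w(S)-w(P)-L(S),\tag{1}$$

where $L(S)$ is the total area of the cells with $i<j$ that $S$ misses. Moreover, $y_k<2^{1-k}$ gives

$$\mathrm{HYP}(P)=\sum_{k\in P}(x_k-x_{k-2})\,y_k<\sum_{k\in P}(w_{k-1}+2w_k).\tag{2}$$

Now fix $\lambda/\mu<t<1$. Give the even indices weight $2\lambda$ and the odd indices weight $2\lambda+t$.

Let $S\neq P$ be a possible successor of $P$. It has at most $\mu$ indices, at most $\lambda$ of them odd, so $w(S)-w(P)\leqslant\lambda t$. It also omits two consecutive indices $i,i+1$, because the only way to omit at least $\mu+1$ of the $2\mu+1$ indices, no two consecutive, is to omit exactly the odd ones. Thus

$$L(S)\geqslant w_i/2\geqslant\lambda>\lambda t.$$

By (1), $\mathrm{HYP}(S)<\mathrm{HYP}(P)$, so a non-decreasing algorithm never leaves $P$.

Among the cells with $i<j$, the population $O:=\{1,3,\dots,2\mu-1\}$ misses only $C_{2\mu,2\mu+1}$, which has area $\lambda$. So (1) gives $\mathrm{HYP}(O)-\mathrm{HYP}(P)=\mu t-\lambda$, while (2) gives $\mathrm{HYP}(P)<(6\lambda+t)\mu<7\lambda\mu$. Therefore

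$$\frac{\mathrm{HYP}(O)}{\mathrm{HYP}(P)}>1+\frac17\Big(\frac t\lambda-\frac1\mu\Big),$$

which exceeds $\alpha$ for $t$ close to $1$. ∎

### B. A stronger bound from the same staircase

The proof of the main theorem is complete. When $\lambda$ does not divide $\mu$, we get more by putting the extra weight on only every $\lambda$-th odd point.

**Theorem III.2.** *Let $d\geqslant2$ and $1\leqslant\lambda<\mu$. No non-decreasing $(\mu+\lambda)$-archiving algorithm is $\alpha$-approximate for any*

$$\alpha<1+\frac{\lceil\mu/\lambda\rceil-1}{7\mu}.$$

*The right-hand side is at least $1+1/(14\lambda)$.*

*Proof.* Use the same staircase and the same $P$ and $O$. Fix $1/2<t<1$ and call an index *heavy* if it is congruent to $1$ modulo $2\lambda$. Give heavy indices weight $2+t$ and all others weight $2$.

Let $S\neq P$ have exactly $\mu$ indices, at most $\lambda$ of them odd. Put $R:=P\setminus S$ and $T:=S\setminus P$, so that $|R|=|T|\leqslant\lambda$. Split $R\cup T$ into $c\geqslant1$ maximal runs of consecutive integers. Each run has length at most $2\lambda$ and so contains at most one heavy index. Hence $w(S)-w(P)\leqslant tc$.

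Exactly $2|R|$ pairs $\{i,i+1\}$ meet $R$, and exactly $2|R|-c$ of them lie inside $R\cup T$. The other $c$ pairs avoid $S$, so $L(S)\geqslant c$. By (1), $\mathrm{HYP}(S)<\mathrm{HYP}(P)$. The same holds if $|S|<\mu$, since filling $S$ up with points of $P$ strictly increases its hypervolume. Again the algorithm never leaves $P$.

The population $O$ has $m:=\lceil\mu/\lambda\rceil\geqslant2$ heavy indices, and $L(O)=1$. By (1) and (2),

$$\frac{\mathrm{HYP}(O)}{\mathrm{HYP}(P)}>1+\frac{tm-1}{7\mu}.$$

Let $t\to1$. The last claim follows from $m-1\geqslant m/2\geqslant\mu/(2\lambda)$. ∎

### C. An upper bound for increasing algorithms

**Theorem III.3.** *For $1\leqslant\lambda\leqslant\mu$ and $\varepsilon>0$, every increasing $(\mu+\lambda)$-archiving algorithm is $(2-\lambda/\mu+\varepsilon)$-approximate. On finite objective spaces the bound holds with $\varepsilon=0$.*

*Proof.* Fix a $\mu$-population $O\subseteq\mathcal Y$ and put $s:=\lambda/\mu$. As long as some $\lambda$-population in $O$ permits an improvement, offer it. This process stops at some population $P$, since all populations lie in the finite set $P^0\cup O$.

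Pad $P$ and $O$. Replace a uniformly random set of $\lambda$ members of $P$ by an independent, uniformly random set of $\lambda$ members of $O$. The result never has hypervolume above $\mathrm{HYP}(P)$.

For $z\in\mathbb R^d$, let $a,b\in\{0,1\}$ indicate whether $z\in D(P)$ and whether $z\in D(O)$. A given member of $P$ survives with probability $1-s$, and a given member of $O$ enters with probability $s$. So the result covers $z$ with probability at least

$$(1-s)a+sb-(1-s)s\,ab\;\geqslant\;(1-s)^2a+sb.$$

Integrating over $z$ gives $\mathrm{HYP}(P)\geqslant(1-s)^2\,\mathrm{HYP}(P)+s\,\mathrm{HYP}(O)$, that is, $\mathrm{HYP}(O)\leqslant(2-s)\,\mathrm{HYP}(P)$. Choose $O$ optimal if $\mathcal Y$ is finite, and close enough to optimal otherwise. ∎

## IV. Competitiveness

### A. A lower bound for increasing algorithms

**Theorem IV.1.** *For $d\geqslant2$, no increasing $(\mu+\lambda)$-archiving algorithm is $\alpha$-competitive with $\alpha<\mu$.*

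The adversary fills $\mu-1$ places with nearly worthless points. It then moves the remaining point in steps too small to dislodge any of them.

*Proof.* Assume $\mu\geqslant2$, let $0<a<1/\mu$, and put $r:=1-a/2$. Define

$$F:=\{(1+j,\,(\mu-j)a):1\leqslant j<\mu\},\qquad q_i:=(r^i,r^{-i}).$$

Start with $F+q_0$ and offer $q_1,\dots,q_N$ one at a time. The value

$$\mathrm{HYP}(F+q_i)=\mathrm{HYP}(F)+1-(\mu-1)a\,r^i$$

is strictly increasing in $i$ and stays below $1+\mu^2a$.

Each point of $F$ privately covers a rectangle of area $a$ to the right of the line $x=1$. On the other hand, $\mathrm{box}(q_i)\setminus\mathrm{box}(q_{i-1})$ has area only $1-r=a/2$. So every successor of $F+q_{i-1}$ that drops a point of $F$ loses hypervolume, and an increasing algorithm must move to $F+q_i$.

For $N=(\mu-1)K$, the points $q_0,q_K,\dots,q_N$ have hypervolume $1+(\mu-1)(1-r^K)$. Taking first $a$ small and then $K$ large brings the ratio above any $\alpha<\mu$. ∎

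### B. An efficient competitive algorithm

We now analyze Algorithm 5 of [4] with its original constants. Since it only exchanges points, it needs a full population, as in the framework of [4]. We make this explicit by padding.

**Algorithm 1:** Threshold archiving.

*Input:* a $\mu$-population $P$, an offspring $q$, and parameters $\varepsilon,\delta$.

1. Pad $P$. Set $\eta:=\varepsilon/(104\mu)$ and $\theta:=1+1/\mu+2\eta$.
2. For each member $p$ of $P+q$, compute an estimate $H_p$ of $\mathrm{HYP}(P+q-p)$ whose relative error exceeds $\eta$ with probability at most $\delta/(\mu+1)$.
3. Choose $p'\in P$ with $H_{p'}$ maximal.
4. If $H_{p'}>\theta H_q$, *accept* and return $P+q-p'$. Otherwise *reject* and return $P$. Dummies are omitted from the output.

**Theorem IV.2.** *Let $0<\varepsilon\leqslant1$ and $0<\delta<1$. On any instance with $N$ offspring, with probability at least $1-N\delta$, Algorithm 1 never decreases the hypervolume and achieves competitive ratio $4+\varepsilon$. Each round takes time polynomial in $\mu$, $d$, $1/\varepsilon$, and $\log(1/\delta)$. With exact hypervolumes and $\varepsilon=0$, the algorithm is non-decreasing and $4$-competitive.*

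For $\lambda>1$, process the offspring of a generation one by one, with $\delta/\lambda$ in place of $\delta$. The theorem thus contains Theorems VI.4 and VI.6 of [4]. Arithmetic operations and uniform random draws are counted at unit cost.

*Proof.* By the union bound, all estimates are accurate with probability at least $1-N\delta$. Assume that they are. Put $\sigma:=\varepsilon/10$, $\kappa:=2+5\sigma$, and $\rho:=(1+\eta)/(1-\eta)$. Then $\rho\leqslant1+\sigma/\mu$ and $\theta\leqslant1+(1+\sigma)/\mu$, so $\rho\theta\leqslant1+(1+4\sigma)/\mu$.

*One round.* Let $h:=\mathrm{HYP}(P)$, $h':=\mathrm{HYP}(P+q-p')$, and $g:=\mathrm{HYP}(P+q)-h$. We claim that

$$g\leqslant\begin{cases}\kappa\,h/\mu&\text{if $q$ is rejected,}\\ \kappa\,(h'-h)&\text{if $q$ is accepted.}\end{cases}\tag{3}$$

The regions covered privately by the $\mu$ members of $P$ are disjoint, so one of them has volume at most $h/\mu$. Exchanging that member for $q$ gives hypervolume at least $h+g-h/\mu$. No exchange gives more than $H_{p'}/(1-\eta)$. With $\Delta:=H_{p'}/(1-\eta)-h$, we conclude that

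$$g\leqslant\Delta+h/\mu.$$

If $q$ is rejected, then $\Delta\leqslant(\rho\theta-1)h\leqslant(1+4\sigma)h/\mu$, which proves the first case. If $q$ is accepted, then $\Delta>(\theta-1)h\geqslant h/\mu$, so $g\leqslant2\Delta$. Since $\rho h'\geqslant h+\Delta$, we also have

$$\rho\,(h'-h)\geqslant\Delta-\sigma h/\mu\geqslant(1-\sigma)\Delta.$$

Hence $h'>h$ and $g\leqslant\frac{2(1+\sigma)}{1-\sigma}(h'-h)\leqslant\kappa(h'-h)$. This proves (3) and shows that the hypervolume never decreases.

*All rounds.* Let $h_i:=\mathrm{HYP}(P^i)$, and let $g_i$ be the value of $g$ in round $i$. Let $O$ be any $\mu$-population of observed points. Mark every accepting round. For each point of $O\setminus P^0$, also mark one round in which it is offered. At most $\mu$ marked rounds are rejections.

For $z\in D(O)\setminus D(P^0)$, take the first marked round $i$ whose offspring covers $z$. Every point of $P^{i-1}$ comes from $P^0$ or from an earlier marked round, so $P^{i-1}$ does not cover $z$. Thus $z$ lies in the region measured by $g_i$. By (3),

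$$\mathrm{HYP}(O)\leqslant h_0+\sum_{i\text{ marked}}g_i\leqslant h_0+\kappa(h_N-h_0)+\mu\cdot\frac{\kappa h_N}{\mu}\leqslant2\kappa h_N=(4+\varepsilon)h_N.$$

*Runtime.* Step 2 can use the estimator of [2], as in [4]. For completeness, the following coverage estimator in the style of Karp, Luby, and Madras [6] also suffices.

For a $\mu$-population $S$, let $V$ be the sum of its box volumes, and return $0$ if $V=0$. Otherwise pick a box with probability proportional to its volume, and a uniform point $z$ in it. Let $c(z)$ be the number of members of $S$ covering $z$. The density of $z$ is $c(z)/V$, so $V/c(z)$ has mean $\mathrm{HYP}(S)$. It lies between $0$ and $V\leqslant\mu\,\mathrm{HYP}(S)$.

By Hoeffding's inequality, the average of $k$ independent samples has relative error above $\eta$ with probability at most $2\exp(-2k\eta^2/\mu^2)$. So $k=\lceil\mu^2\eta^{-2}\ln(2(\mu+1)/\delta)\rceil$ samples suffice, at $O(\mu d)$ operations each. ∎

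## V. Conclusion

Describing the staircase by its column widths reduces the ineffectiveness theorem to the linear identity (1) and a pigeonhole argument, and it improves the constant. For $d\geqslant2$ and $\lambda<\mu$, the infimum of the approximation ratios of non-decreasing algorithms lies between $1+(\lceil\mu/\lambda\rceil-1)/(7\mu)$ and $2-\lambda/\mu$. In particular, it is $1+\Theta(1/\mu)$ for $\lambda=\mu-1$. For $\mu$ much larger than $\lambda$ the bounds remain far apart, and we do not settle the conjecture of [4] that the ratio tends to $1$ as $\lambda\to\infty$.

## References

[1] G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. Th. Paschos. Online maximum $k$-coverage. *Discrete Applied Mathematics*, 160:1901–1913, 2012.

[2] K. Bringmann and T. Friedrich. Approximating the volume of unions and intersections of high-dimensional geometric objects. *Computational Geometry: Theory and Applications*, 43:601–610, 2010.

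[3] K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms I: Effectiveness. In *GECCO '11*, pp. 745–752, 2011.

[4] K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms. *IEEE Trans. Evolutionary Computation*, 18, 2014.

[5] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *SODA '15*, 2015. arXiv:1501.05801.

[6] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448, 1989.

[7] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14:265–294, 1978.

[8] T. Ulrich and L. Thiele. Bounding the effectiveness of hypervolume-based $(\mu+\lambda)$-archiving algorithms. In *LION '12*, pp. 235–249, 2012.

[9] E. Zitzler, L. Thiele, and J. Bader. On set-based multiobjective optimization. *IEEE Trans. Evolutionary Computation*, 14:58–79, 2010.
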